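\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,array,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{A Markov Inequality for Reddening Sequences of Rank 4 Quivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reddening sequences underlie many of the good properties of cluster algebras.
A quiver on 3 vertices has one exactly when it is mutation-acyclic, and this is detected by the Markov constant.
Machine learning experiments suggested that a similar constant should exist on 4 vertices, but it is now known that no polynomial test detects mutation-acyclicity there.
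We show that the Markov constant does have a rank 4 counterpart, and that it governs reddening sequences.
We prove that a quiver on 4 vertices has no reddening sequence if and only if its mutation class contains a non-mutation-acyclic subquiver on 3 vertices, or the class contains no quiver with a source or sink and satisfies $M+2|P|\le 0$.
Here $M$ is the Markov invariant of Fomin and Neville and $P$ is the Pfaffian.
There is no bound on the edge weights, and the proof uses no computer.
\end{abstract}

\maketitle

\section{Introduction}

Experiments can indicate that a mathematical structure exists well before it is clear what that structure measures.
This paper concerns an instance from the theory of cluster algebras \cite{FZ}.
A \emph{quiver} is a finite directed multigraph with no loops and no oriented 2-cycles, and \emph{mutation} is the local operation on quivers that generates a cluster algebra.
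A quiver is \emph{mutation-acyclic} if it can be mutated into one with no oriented cycles.
On 3 vertices this property is read off from one cubic polynomial, the Markov constant \cite{BBH}.

Armstrong-Williams, Hirst, Jackson, and Lee \cite{AHJL1} asked what replaces the Markov constant on 4 vertices.
They trained classifiers to look for a separating hypersurface.
For edge weights at most 2, they also studied how much is detected by the rank 3 subquivers in a mutation class.
In a sequel \cite{AHJL2} they corrected their small-weight criterion and proved that mutation-acyclicity is decidable in rank 4.
They also proved that no finite combination of polynomial inequalities decides it.

In rank 3, however, the Markov constant decides a second property, namely the existence of a \emph{reddening sequence}.
This property is among the main reasons given in \cite{AHJL1} for studying mutation-acyclicity.
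It yields formulas for Donaldson--Thomas invariants \cite{Keller} and, with principal coefficients, a theta basis of the upper cluster algebra \cite{GHKK}.
From rank 4 onward the two properties differ.
To our knowledge, the quivers with a reddening sequence had been classified only in rank at most 3 and within special families.

Our main result, Theorem~\ref{thm:main}, gives the classification in rank 4.
There are exactly two obstructions.
The first is the rank 3 obstruction, occurring somewhere in the mutation class.
The second applies to classes without sources or sinks, and it is the single inequality
\[ M+2|P|\le 0 \]
between the Markov invariant $M$ of Fomin and Neville \cite{FN} and the Pfaffian $P$.
As a consequence, every strongly connected rank 4 quiver with $P^2<4M-16$ has a reddening sequence (Corollary~\ref{cor:lorentz}).

The harder half of the theorem is the construction of a reddening sequence when the inequality fails.
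Reddening sequences of the rank 3 subquivers can be spliced together in several ways.
We show that if none of these ways succeeds at a suitable minimal quiver, then $M+2|P|\le0$.

In \S\ref{sec:bg} we recall the background and state the theorem.
In \S\ref{sec:graded} we develop graded mutation for rank 4 classes without sources or sinks.
The proofs are in \S\ref{sec:results}: the obstruction in \S\ref{sec:obs}, the constructions in \S\ref{sec:con}, and the choice of a minimal quiver in \S\ref{sec:min}.
We close with remarks in \S\ref{sec:conc}.
The final elementary estimate is proved in the Appendix.

\section{Background}\label{sec:bg}

\subsection{Quivers and Reddening Sequences}
The \emph{rank} of a quiver is its number of vertices.
We write $B_{ij}$ for the number of arrows $i\to j$ minus the number of arrows $j\to i$.
The mutation $\mu_k$ adds an arrow $i\to j$ for each path $i\to k\to j$, reverses the arrows at $k$, and cancels 2-cycles.
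The mutation class of $Q$ is $[Q]$.
All subquivers are full.

\begin{definition}
The \emph{framed quiver} of $Q$ has an extra frozen vertex $k^+$ and an arrow $k\to k^+$ for each vertex $k$.
A \emph{reddening sequence} is a sequence of mutations at unfrozen vertices after which no arrow points into a frozen vertex.
\end{definition}

We will also attach a single frozen vertex with real weights.
A \emph{row} is a formal sum $\xi=\sum_i\xi_i[i]$, where $\xi_i$ is the signed weight from $i$ to the frozen vertex.
Mutation at $k$ acts on rows by the substitution
\begin{equation}\label{eq:row}
[k]\longmapsto -[k]+
\begin{cases}\sum_i \max(B_{ik},0)\,[i]&\text{if }\xi_k\ge0,\\[2pt] \sum_i \max(B_{ki},0)\,[i]&\text{if }\xi_k\le0.\end{cases}
\end{equation}
We call a row \emph{green} if some mutation sequence makes all its entries nonnegative, and \emph{red} if some sequence makes them all nonpositive.
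The green rows form the support of the $g$-vector fan.
A row $\xi$ is green for $Q$ exactly when $-\xi$ is red for the opposite quiver $Q^{\rm op}$.

\begin{proposition}\label{prop:known}
The following hold for all quivers.
\begin{enumerate}
\item \cite{DWZ2} In any mutation of a framed quiver, the arrows joining an unfrozen vertex to frozen vertices form a nonempty set, and are all incoming or all outgoing.
\item \cite[Proposition 2.10]{BDP} Up to relabeling the unfrozen vertices, a reddening sequence returns the framed quiver with each arrow $k\to k^+$ reversed.
\item \cite[Theorem 3.1.3, Corollary 3.2.2]{Muller} Having a reddening sequence is preserved by mutation and by passing to subquivers.
\item \cite[Theorem 4.8]{CL} The restriction of a green row to a subquiver is green.
\item \cite[Lemma 2.3]{BM} If deleting a source or sink from $Q$ leaves a quiver with a reddening sequence, then $Q$ has one.
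\end{enumerate}
\end{proposition}

\subsection{Reddening Sequences in Rank 1, 2, and 3}
Acyclic quivers have reddening sequences \cite{BDP}, which settles ranks 1 and 2.
The \emph{Markov constant} of a rank 3 quiver with weights $u,v,w\ge0$ is $u^2+v^2+w^2-uvw$ if the quiver is an oriented triangle, and $u^2+v^2+w^2+uvw$ otherwise.
It is invariant under mutation.

\begin{theorem}[{\cite{BBH}, \cite{Seven}, \cite[Lemma 5.8]{Ervin}}]\label{thm:rank3}
For a rank 3 quiver, the following are equivalent.
\begin{enumerate}
\item It has no reddening sequence.
\item It is non-mutation-acyclic.
\item It is an oriented triangle with all weights at least $2$ and Markov constant at most $4$.
\end{enumerate}
\end{theorem}

\subsection{Known Results in Rank 4 and the Main Theorem}
Proposition~\ref{prop:known}(3) and Theorem~\ref{thm:rank3} give a necessary condition for a reddening sequence, and Proposition~\ref{prop:known}(5) gives a sufficient one.
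They leave open the classes with no source, no sink, and no non-mutation-acyclic rank 3 subquiver.
The ``dreaded torus'' is such a class, and it has a reddening sequence.
Further rank 4 examples and families are treated in \cite{BMRYZ,EN,LM}.

A rank 4 quiver is strongly connected exactly when it has no source and no sink, since a strong component cannot have exactly two vertices.
Here an isolated vertex counts as a source.

\begin{definition}
A \emph{cyclic labeling} of a rank 4 quiver is a labeling of its vertices by $0,1,2,3$ with $B_{01},B_{12},B_{23},B_{30}\ge0$.
We record the labeled quiver as
\[ T=(x,a,b,g,e,f)=(B_{01},B_{12},B_{23},B_{30},B_{20},B_{31}), \]
and put
\begin{align*}
M&=x^2+a^2+b^2+g^2+e^2+f^2+bge+gxf-xae-abf-xabg,\\
P&=ag+ef-bx.
\end{align*}
\end{definition}

The number $M$ is the Markov invariant of \cite{FN}, and $P^2=\det B$.
Every strongly connected rank 4 quiver has a cyclic labeling.
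The numbers $M$ and $|P|$ do not depend on it, and are preserved by a mutation between strongly connected quivers.
This follows from \cite{FN}, and we recover it in \S\ref{sec:graded}.

\begin{theorem}\label{thm:main}
A quiver $Q$ on 4 vertices has no reddening sequence if and only if one of the following conditions holds.
\begin{enumerate}
\item Some quiver in $[Q]$ has a non-mutation-acyclic subquiver of rank 3.
\item No quiver in $[Q]$ has a source or a sink, and $M+2|P|\le0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:lorentz}
Every strongly connected quiver on 4 vertices with $P^2<4M-16$ has a reddening sequence.
\end{corollary}

\begin{ex}
The dreaded torus is $(1,2,1,1,1,1)$, with $M=5$ and $P=2$.
Warkentin's box quivers \cite{Warkentin} are $(x,a,x,a,0,0)$ with $x\ge a\ge2$.
They have $M+2|P|=x^2(4-a^2)\le0$.
Thus the two exceptional examples discussed in \cite{AHJL1} lie on opposite sides of the inequality.
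For comparison, connected mutation-acyclic quivers satisfy $M>2|P|$ \cite[Lemma 2.4]{AHJL2}.
\end{ex}

\section{Graded Mutation}\label{sec:graded}

\subsection{Cyclic Labelings}
Labels are read modulo 4.
For $i\ne j$, let $h_{ij}$ be the sum of the products $B_{i_0i_1}\cdots B_{i_{s-1}i_s}$ over the subsequences $i=i_0,\dots,i_s=j$ of $i,i+1,\dots,j$.
For example, $h_{02}=ax-e$.
Let $C_i(T)$ be the Markov constant of the subquiver of $T$ that omits $i$.

\begin{lemma}\label{lem:cyclic}
Let $T$ be a strongly connected quiver of rank 4.
\begin{enumerate}
\item $T$ has a cyclic labeling. If all arrows out of $i$ end at $j$, or all arrows into $j$ start at $i$, then it has one in which $j$ follows $i$.
\item Fix a cyclic labeling and suppose that $\mu_kT$ is strongly connected. Then $h_{k-1,k+1}>0$. A cyclic labeling of $\mu_kT$ is obtained by moving $k$ past $k+1$ if $B_{k,k+2}\le0$, and past both $k+1$ and $k+2$ if $B_{k,k+2}\ge0$.
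\end{enumerate}
\end{lemma}

\begin{proof}
(1) Orient the missing edges to obtain a strongly connected tournament.
It has a Hamiltonian cycle \cite{Camion}.
For the second claim, orient the missing edges at $i$ toward $i$, or those at $j$ away from $j$.

(2) In $\mu_kT$ the signed number of arrows from $k-1$ to $k+1$ is $h_{k-1,k+1}$.
If it were nonpositive, then $k-1$ would be a sink in the first case, and $k+1$ a source in the second.
The other three consecutive weights are nonnegative by the mutation rule.
\end{proof}

\subsection{The Graded Euler Matrix}
A \emph{grading} assigns an integer degree to each arrow.
The \emph{Euler matrix} of a graded quiver is
\[ \chi_{ij}(q)=(1-q)\delta_{ij}-\sum_{\alpha:i\to j}q^{\deg\alpha}+\sum_{\alpha:j\to i}q^{1-\deg\alpha}. \]
It is unchanged when a 2-cycle of degree 1 is deleted.
A \emph{gauge change} adds $\theta_j-\theta_i$ to the degree of each arrow $i\to j$, for some integers $\theta_i$.
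It conjugates $\chi$ by a diagonal matrix of powers of $q$.

Graded mutation at $k$ is defined as in \cite{AO}.
For $\alpha:i\to k$ and $\beta:k\to j$, the composite arrow has degree $\deg\alpha+\deg\beta$.
The reverses of $\alpha$ and $\beta$ have degrees $-\deg\alpha$ and $1-\deg\beta$.
Let $\Gamma^\pm$ agree with the identity matrix outside column $k$, and for $i\neq k$ put
\[ \Gamma^+_{ik}=\sum_{\alpha:i\to k}q^{\deg\alpha},\quad \Gamma^+_{kk}=-1,\qquad
\Gamma^-_{ik}=\sum_{\beta:k\to i}q^{-\deg\beta},\quad \Gamma^-_{kk}=-q^{-1}. \]
Direct multiplication shows that, before 2-cycles are canceled, the new Euler matrix is
\begin{equation}\label{eq:cong}
\widetilde\chi(q)=\Gamma(q)\,\chi(q)\,\Gamma(q^{-1})^{\mathsf T}
\end{equation}
for either choice $\Gamma=\Gamma^\pm$.

A cyclic labeling defines a grading in which $i\to j$ has degree 0 if $i<j$, and degree 1 if $i>j$.
Each arrow advances the label by 1 or 2, so every simple oriented cycle has degree 1.
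We call a grading with this property \emph{standard}.
On a strongly connected quiver it is unique up to gauge, because oriented cycles span the cycle space.

For the grading of a cyclic labeling, $\chi=U-qU^{\mathsf T}$, where $U$ is upper unitriangular with $U_{ij}=-B_{ij}$ for $i<j$.
This is the matrix studied in \cite{FN}, and
\begin{equation}\label{eq:det}
\det\chi=(1-q)^4+Mq(1-q)^2+P^2q^2,\qquad (\adj\chi)_{ii}=(1-q)^3+C_i\,q(1-q).
\end{equation}

Suppose that $T$ and $\mu_kT$ are strongly connected, and rotate the labels so that $k=0$.
After graded mutation and a gauge change at $k$, an arrow has degree 0 or 1 according as it goes forward or backward in the order of Lemma~\ref{lem:cyclic}(2).
So, before cancellation, every oriented cycle has degree at least 1 and every 2-cycle has degree exactly 1.
Hence graded mutation preserves standard gradings, and \eqref{eq:cong} holds after cancellation.
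The invariance of $M$ and $|P|$ now follows from \eqref{eq:det}.

\subsection{Graded Sign-Coherence}
We need a graded form of Proposition~\ref{prop:known}(1).
Weights on quivers with potential were used to prove the ungraded form in \cite{IK}.

\begin{proposition}\label{prop:graded}
Let $T$ be cyclically labeled, and suppose that every quiver in $[T]$ is strongly connected.
Along any mutation sequence one can choose the signs in $\Gamma^\pm$ so that the product $\Gamma(q)$ of these matrices has the following properties.
\begin{enumerate}
\item $\Gamma_{ik}(1)$ is the signed number of arrows $i\to k^+$ in the mutated framed quiver.
\item The nonzero coefficients of each entry $\Gamma_{ik}(q)$ have a common sign.
\item If the vertex $0$ is never mutated, then no $\Gamma_{0k}(q)$ involves a negative power of $q$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose a nondegenerate potential $W$ on $T$ over $\mathbb C$ \cite[Corollary 7.4]{DWZ1}, and let $W_1$ be its part of degree 1.
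We claim that $W_1$ is also nondegenerate.
Taking the degree 1 part commutes with premutation.
In the premutated quiver all cycles have degree at least 1 and all 2-cycles have degree 1.
So the two premutated potentials have the same quadratic part.
The reduction in \cite[\S4]{DWZ1} repeatedly subtracts from an arrow of a 2-cycle a cofactor of the other arrow, and these substitutions never lower degree.
Their degree-preserving parts therefore reduce the premutation of $W_1$ to the degree 1 part of $\mu_kW$.
The claim follows by induction.

Regard $W_1$ as a potential on the framed quiver, with $\deg(k\to k^+)=0$.
Mutation of a homogeneous potential can be carried out homogeneously \cite[\S6]{AO}, and then it cancels only 2-cycles of degree 1.
We check inductively that it leaves no 2-cycles.
There are none between unfrozen vertices, since mutation commutes with restriction to a subquiver \cite{LF}.

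Let $J_{ij}$ be the part of the completed Jacobian algebra spanned by the paths from $i$ to $j$.
By \cite[Proposition 6.1]{DWZ1}, $J_{ij}$ is unchanged by mutation at a vertex other than $i$ and $j$.
The identification replaces composite arrows by paths, so it respects degrees.
Hence $J_{k^+k^+}=\mathbb C$ at every step.
But a 2-cycle through $k^+$ would be a nonzero element of the radical of $J_{k^+k^+}$.
Indeed, a reduced potential has no relations of length 1, and a quadratic relation from $k^+$ to itself would need a loop.
So there is no such 2-cycle.

At each step, Proposition~\ref{prop:known}(1) lets us choose the sign for which $\Gamma^\pm$ has trivial frozen rows.
The block $(\chi_{ik^+})$ starts as $-I$, so by \eqref{eq:cong} it ends as $-\Gamma(q)$.
This gives (1), and (2) holds because there are no 2-cycles.
For (3), $J_{0k^+}$ lies in nonnegative degrees, and each arrow between $0$ and $k^+$ points to $k^+$ and is nonzero in $J_{0k^+}$.
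\end{proof}

\section{Results}\label{sec:results}

\subsection{Positive Kernel Vectors: Obstructing Reddening Sequences}\label{sec:obs}
In rank 3 the obstruction comes from a positive vector in the kernel of $B$ \cite{Seven}.
In rank 4 we use the kernel of $\chi(\lambda)$ at a positive root $\lambda$ of its determinant.

\begin{proposition}\label{prop:obs}
If condition (2) of Theorem~\ref{thm:main} holds, then $Q$ has no reddening sequence.
\end{proposition}

\begin{proof}
Suppose that it has one.
Then every rank 3 subquiver in $[Q]$ is mutation-acyclic and has an arrow, so all $C_i$ are positive.
Since $M\le-2|P|$, the larger root $\sigma$ of $\sigma^2+M\sigma+P^2$ is real and nonnegative.
Define $\lambda\in(0,1]$ by $(1-\lambda)^2=\sigma\lambda$.
Note that $\lambda=1$ only if $M=P=0$.

Put $K(q)=\adj\chi(q)/(1-q)$.
This is a polynomial matrix when $P=0$, so $K(\lambda)$ is always defined.
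By Jacobi's identity, its $2\times2$ minors are multiples of $\det\chi/(1-q)^2$, which vanishes at $\lambda$.
So $K(\lambda)=vw^{\mathsf T}$ for real vectors $v,w$, and \eqref{eq:det} gives $v_iw_i>0$.

We claim that the entries of $v$ have a common sign.
Gauge changes do not affect this, so we may rotate the labels until $e,f\ge0$.
The matrix $\adj\chi$ has constant term $U^{-1}$.
Below the diagonal, its linear term agrees with $U^{-1}U^{\mathsf T}U^{-1}$.
Also $\adj\chi(q)^{\mathsf T}=-q^3\adj\chi(q^{-1})$.
For $i<j$ and $\pi_{ij}=(\adj\chi(1))_{ij}$, these facts give
\begin{equation}\label{eq:K}
K_{ij}=h_{ij}+h_{ji}q+\frac{\pi_{ij}q}{1-q},\qquad
K_{ji}=h_{ji}q+h_{ij}q^2-\frac{\pi_{ij}q^2}{1-q}.
\end{equation}
Suppose that $h_{ij}$ and $h_{ji}$ are nonnegative and not both zero.
Then one of these two entries is positive at $\lambda$, and so $v_iv_j>0$.
This applies to $\{0,2\}$ and $\{1,3\}$ by Lemma~\ref{lem:cyclic}(2).
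It also applies to $\{1,2\}$.
Indeed, $h_{12}=a\ge0$, and $h_{21}=bgx+bf+ex-a$ is positive, since otherwise 2 is a sink after mutating at 0 and then at 3.
This proves the claim.

For one mutation at $k$, equation \eqref{eq:cong} gives $K(q)=\Gamma(q^{-1})^{\mathsf T}\widetilde K(q)\Gamma(q)$.
We may thus normalize so that $v=\Gamma(\lambda^{-1})^{\mathsf T}\widetilde v$.
Then $\widetilde v_i=v_i$ for $i\ne k$, so by the claim $\widetilde v$ is positive whenever $v$ is.
Along a reddening sequence we obtain $v=\Gamma(\lambda^{-1})^{\mathsf T}\widetilde v$ with both vectors positive.
But every entry of this $\Gamma(\lambda^{-1})$ is nonpositive by Proposition~\ref{prop:graded}, a contradiction.
\end{proof}

\begin{ex}
Condition (2) cannot be omitted from Theorem~\ref{thm:main}.
The box quiver $(2,2,2,2,0,0)$ and all its mutations come from helices of vector bundles on $\mathbb P^1\times\mathbb P^1$ \cite{BS}.
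The ranks of the bundles form a positive vector in the kernel of $B$, so there are no sources or sinks.
Here $M=P=0$, and every entry of $K(1)$ is initially 8.
By \eqref{eq:cong}, every $C_i$ in the class is 8 times a square.
It is nonzero, because all weights are even and $u^2+v^2+w^2=uvw$ has no nonzero solution in even integers.
So (2) holds and (1) fails.
\end{ex}

\subsection{Frozen Rows: Constructing Reddening Sequences}\label{sec:con}
In \S\ref{sec:con}, \S\ref{sec:min}, and the Appendix we assume:
\begin{equation}\tag{H}\label{H}
\text{$Q$ has no reddening sequence, and all rank 3 subquivers in $[Q]$ are mutation-acyclic.}
\end{equation}
Let $\mathcal C=[Q]\cup[Q^{\rm op}]$.
Our aim is to prove that $M+2|P|\le0$.

\begin{lemma}\label{lem:both}
No nonzero row of a quiver in $\mathcal C$ is both green and red.
In particular, every quiver in $\mathcal C$ is strongly connected.
\end{lemma}

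\begin{proof}
It is enough to treat $[Q]$.
Suppose that a mutation sequence takes a nonzero row $\xi\ge0$ to $\xi^*\le0$.
For small $\varepsilon>0$, it takes $\xi+\varepsilon\sum_i[i]$ to $\xi^*+\varepsilon\eta$, with $\eta$ independent of $\varepsilon$.
The set $I=\{i:\xi_i^*=0\}$ has at most three elements, and $\eta|_I$ is green by Proposition~\ref{prop:known}(4).
Mutate inside $I$ until these entries are nonnegative, and then apply a reddening sequence of the subquiver on $I$.
The entries outside $I$ stay negative if $\varepsilon$ is small.
We have taken a strictly positive row to a nonpositive one.
By Proposition~\ref{prop:known}(1) the whole sequence is a reddening sequence, contrary to \eqref{H}.

Mutation at a source $k$ takes $[k]$ to $-[k]$, and mutation at a sink produces a source.
This gives the last claim.
\end{proof}

For a cyclically labeled quiver $T=(x,a,b,g,e,f)$ in $\mathcal C$, put
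\begin{equation}\label{eq:defs}
y=ax-e,\quad t=ab-f,\quad z=by-fx-g,\quad e'=bz-y,\quad g'=ay-x-fz.
\end{equation}
By Lemma~\ref{lem:cyclic}(2), we always have $y>0$ and $t>0$.
We call $(x,y,z)$ the \emph{dimension} of $T$.
Table~\ref{tab:mut} lists the mutations that we need.
The third column gives the old labels in their new order.
Move (d) changes the sign of $P$, and the other moves preserve $P$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|l|l|c|}
\hline
&Mutation&Order&New quiver&New dimension&New $g'$\\ \hline
(a)&$\mu_2$, $e\le0$&$0,1,3,2$&$(x,t,b,-e,xt-z,a)$&$(x,z,e')$&$g'$\\ \hline
(b)&$\mu_2$, $e\ge0$&$0,2,1,3$&$(e,a,t,g,ae-x,b)$&$(e,x,z)$&$-e'$\\ \hline
(c)&$\mu_1$, $f\ge0$&$0,2,1,3$&$(y,a,f,g,x,af-b)$&$(y,ay-x,z)$&$ag'+e'$\\ \hline
(d)&$\mu_1$, $f\le0$&$0,2,3,1$&$(y,b,-f,x,g+fx,-a)$&$(y,z,g')$&$ag'+e'$\\ \hline
(e)&$\mu_3$, $f\ge0$&$0,1,3,2$&$(x,f,b,e+bg,-g,bf-a)$&$(x,by-z,y)$&$g'$\\ \hline
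\end{tabular}
\medskip
\caption{Mutations away from the vertex 0.}\label{tab:mut}
\end{table}

The next lemma describes how a reddening sequence of the subquiver $H$ on $\{1,2,3\}$ acts on the rest of $T$.
Define $(u_1,u_2,u_3)=(x,y,z)$ and
\[ u_i=B_{i-1,i}u_{i-1}+B_{i-2,i}u_{i-2}+u_{i-3}\qquad(i\ge4), \]
where the indices of $B$ are reduced modulo 3 into $\{1,2,3\}$.
Thus $u_4=-g'$ and $u_5=-ag'-e'$.

\begin{lemma}\label{lem:triangle}
The sequence $(u_i)$ has a first negative term $u_{j+1}$.
For $k\in\{1,2,3\}$, let $n_k$ be the sum of the $u_i$ with $i\le j$ and $i\equiv k\pmod 3$.
A reddening sequence of $H$, followed by a relabeling, takes $T$ to the quiver $\widetilde T$ with the same subquiver $H$ and with
\[ \widetilde B_{0k}=-B_{0k}-\sum_{i=1}^3n_iB_{ik}. \]
On rows with $\xi_1,\xi_2,\xi_3\ge0$, it acts linearly by $[0]\mapsto[0]$ and $[k]\mapsto n_k[0]-[k]$.
If $f\le0$, then $x,z,g'>0$.
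\end{lemma}

\begin{proof}
If $f\le0$, mutate at $1,2,3$ in turn.
At each stage a source of $H$ must receive arrows from 0.
Their successive numbers are $x,y,z,g'$, and all the claims follow directly.

Let $f>0$.
Then $H$ is an oriented triangle, because $t>0$.
Apply Proposition~\ref{prop:graded} to a reddening sequence of $H$.
By Proposition~\ref{prop:known}(2), after a relabeling and a gauge change on $H$, the rows $1,2,3$ of $\Gamma(q)$ are those of $-I$.
We have $\Gamma_{00}=1$, and so $\Gamma_{0k}=\sum_s\nu_{k+3s}q^s$ with all $\nu_i\ge0$ and with $\nu_i=0$ for $i\le0$.
The stated formulas hold with $n_k=\Gamma_{0k}(1)$.
It remains to identify $\nu$.

Write $-\widetilde\chi_{0k}=\sum_s\rho_{k+3s}q^s$.
Put $\beta_i=B_{0i}$ for $1\le i\le3$, and $\beta_i=0$ otherwise.
The $(0,k)$ entries of \eqref{eq:cong} say that
\begin{equation}\label{eq:rec}
\nu_i-B_{i-1,i}\nu_{i-1}-B_{i-2,i}\nu_{i-2}-\nu_{i-3}=\beta_i+\rho_i\qquad(i\in\mathbb Z).
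\end{equation}
A cyclic labeling of $\widetilde T$ that starts at 0 continues with a rotation of $1,2,3$.
The grading of $\widetilde T$ is standard and agrees with that of $T$ on $H$.
So $\rho$ is supported on three consecutive integers, where it lists the $\widetilde B_{0k}$ in this rotated order.
The first of these is nonnegative, the last is nonpositive, and 0 is not a sink.
Hence the first nonzero term $\rho_{j+1}$ is positive.

Since $\nu_i=0$ for $i\le0$, we have $j\ge0$.
The right side of \eqref{eq:rec} vanishes for $i>j+3$ and $\nu$ has finite support, so $\nu_i=0$ for $i>j$.
For $1\le i\le j$, equation \eqref{eq:rec} gives $u_i=\nu_i\ge0$.
For $i=j+1$, it gives $u_{j+1}=-\rho_{j+1}<0$.
\end{proof}

\begin{definition}
A cyclically labeled quiver $T\in\mathcal C$ is \emph{good} if $x,z>0$, $g'\ge0$, and $P\ge0$.
\end{definition}

Put
\[ r=xz-t,\qquad m=ez-at+b,\qquad m'=e'x-bt+a. \]
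Substituting \eqref{eq:defs} verifies the identities
\begin{equation}\label{eq:P}
P=yt-bx-az=bg'+e'f-az,\qquad xm=er-P-az.
\end{equation}

Let $T$ be good.
If $g'=0$, then $f>0$ by Lemma~\ref{lem:triangle}, so $a>0$, and \eqref{eq:P} gives $e'>0$.
Thus either $u_4<0$, or $u_4=0$ and $u_5<0$.
So Lemma~\ref{lem:triangle} applies with $(n_1,n_2,n_3)=(x,y,z)$, and it produces
\[ T'=(g',a,b,z,-e',f). \]
Reversing the arrows of $T'$ and exchanging the labels 1 and 3 gives the \emph{mirror} $T^*=(z,b,a,g',e',f)$.
It is again good.
Mirroring fixes $y,f,t,r,P,C_0$, and makes the exchanges
\[ x\leftrightarrow z,\quad a\leftrightarrow b,\quad e\leftrightarrow e',\quad g\leftrightarrow g',\quad m\leftrightarrow m'. \]

We now splice reddening sequences of different subquivers.

\begin{lemma}\label{lem:splice}
Let $T$ be good.
\begin{enumerate}
\item At least one of $e$ and $e'$ is positive.
\item If $b>0$ and $m\le0$, then the row $b[3]-[2]$ of $T$ is green. Moreover, $x^2+z^2+t^2-xzt$ is then the Markov constant of a subquiver in $\mathcal C$.
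\item If $a,b,e>0$ and $m\le0$, then $e'>0$ and $m'>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $e,e'\le0$.
The value of $y$ for $T'$ is $ag'+e'$, which is positive, so $g'>0$.
After move (a), the sequence $(u_i)$ begins $x,z,e',-g'$.
Hence $n_3=0$, and Lemma~\ref{lem:triangle} takes $[3]$ to $-[3]$.
This contradicts Lemma~\ref{lem:both}.

(2) In the order $3,2,1,0$, the quiver $T^{\rm op}$ is $(b,a,x,g,f,e)$.
It has dimension $(b,t,z)$, its value of $g'$ is $-m$, and it has the same $P$ as $T$.
So it is good, and so is its mirror $S=(z,x,a,-m,r,e)$.
The quiver $S'$ is $T$ in the order $3,0,1,2$.
Lemma~\ref{lem:triangle} takes the row $[3]$ of $S$ to the row $b[0]-[3]$ of $S'$, which is the row $b[3]-[2]$ of $T$.
Finally, $C_3(S)=x^2+z^2+t^2-xzt$.

(3) Move (b) takes the green row $b[3]-[2]$ to $[1]-e[0]$, in the new labels.
If $e'\le0$, the new quiver is good and has $n_1=e$.
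Lemma~\ref{lem:triangle} then takes this row to $-[1]$, contradicting Lemma~\ref{lem:both}.
So $e'>0$.

For the new quiver, the sequence $(u_i)$ now begins
\[ e,\ x,\ z,\ e',\ -g',\ -(tg'+be'-z). \]
The last term is negative, since $tg'+be'-z$ is the value of $y$ after applying move (a) to $T'$.
Thus $(n_1,n_2,n_3)=(e+e',x,z)$, and
\[ (\widetilde B_{01},\widetilde B_{02},\widetilde B_{03})=(-e',\,g',\,be'-z). \]
The resulting quiver is $\mu_2T'$ in the order $0,2,1,3$, and our row has become $e'[0]-[1]$.
Mutating back to $T'$ shows that the row $[2]-a[1]$ of $T'$ is green.
If $m'\le0$, then part (2) for $T^*$ shows that the same row is red.
Hence $m'>0$.
\end{proof}

\begin{lemma}\label{lem:five}
Every rank 3 subquiver in $\mathcal C$ has Markov constant at least $5$.
\end{lemma}

\begin{proof}
Mutate the subquiver until it is acyclic, and label it $1,2,3$ in a topological order.
As the whole quiver has no source or sink, this is a cyclic labeling with $f\le0$ and $g>0$, and the subquiver is connected.
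If its constant is at most 4, then its weights are $1,1,0$ or $1,1,1$.
Move (d) permutes $(a,b,-f)$ cyclically and negates $P$.
So we may assume that $a=b=1$ and that $T$ is good.

If $f=0$, then $e=-g'<0$ and $e'=-g<0$.
If $f=-1$, then move (d) preserves $z-x$, and two such moves add $z-x$ to $x$.
Since $x$ stays positive, $z\ge x$.
By mirroring, $z=x$.
Then $e=e'=x-y=-P/2\le0$.
Both cases contradict Lemma~\ref{lem:splice}(1).
\end{proof}

The last construction handles double arrows, where arbitrarily many steps may be needed.

\begin{lemma}\label{lem:line}
There is no good quiver with $b=2$, $x\le2$, $e>0$, $z<y$, and $f\le a$.
\end{lemma}

\begin{proof}
We first claim that $i[3]-(i-1)[2]$ is green for all $i\ge1$, in any cyclically labeled quiver of $\mathcal C$ with $b=2$ and $x\in\{1,2\}$.
We induct on $i$, the case $i=1$ being clear.

The subquiver on $\{0,1,2\}$ has Markov constant $x^2+(a^2+e^2-xae)\ge5$, so $a^2+e^2-xae>0$.
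Therefore alternate mutations at 0 and 1 make 2 a sink of this subquiver.
This is the familiar rank 2 fact that, for $x=1$, every row is green, while for $x=2$ the only exceptions have $a=e>0$.
These mutations do not change our row.
Afterward all arrows out of 2 end at 3, so 3 follows 2 in some cyclic labeling.

There are still exactly two arrows $2\to3$.
Indeed, by \eqref{eq:K} their number is the lowest nonzero coefficient of $(\adj\chi)_{23}$.
This entry is unchanged by mutations at 0 and 1, and a gauge change only multiplies it by a power of $q$.
Now mutate at 2.
The row becomes $(i-1)[2]-(i-2)[3]$, and the only arrows into 2 are two arrows from 3.
Lemma~\ref{lem:cyclic}(1) and the induction hypothesis prove the claim.

Now let $T$ be as in the statement.
Put $\ell_j=(j-1)e+(j-2)g$ and $t_j=a+j(a-f)\ge0$.
Apply moves (b) and (e) to obtain a quiver $T_2$, and let $T_{j+1}$ come from $T_j$ by move (c).
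By Table~\ref{tab:mut}, the quiver $T_j$ has dimension $(\ell_j,\ell_{j+1},x)$.
Its values of $(a,b,f)$ are $(2,t_{j-1},t_j)$, and its value of $g'$ is $j(y-z)-y$.
Choose $i\geq 2$ so large that $T_i$ is good.
By \eqref{eq:row}, the green row $i[3]-(i-1)[2]$ of $T$ becomes
\[ (i-j)[2]-(i-j-1)[1]-\ell_i[0]\quad\text{in }T_j\qquad(2\le j\le i). \]
In $T_i$ this is $[1]-\ell_i[0]$, which Lemma~\ref{lem:triangle} takes to $-[1]$.
This contradicts Lemma~\ref{lem:both}.
\end{proof}

\subsection{Minimal Quivers: Proving the Inequality}\label{sec:min}
Let $C\ge5$ be the least Markov constant of a rank 3 subquiver in $\mathcal C$, and put $\Delta=-M-2|P|$.
We must show that $\Delta\ge0$.
Write $N_c(u,v)=u^2+v^2-cuv$.
For a good quiver $T$ with $C_0(T)=C$, substitution gives
\begin{equation}\label{eq:Delta}
\begin{gathered}
\Delta=axy+byz-fxz-x^2-y^2-z^2-C-2P,\\
C=a^2+b^2+f^2-abf=b^2+N_b(a,t).
\end{gathered}
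\end{equation}
The following numbers are all at least $C$:
\begin{equation}\label{eq:Cs}
\begin{aligned}
C_3(T)&=a^2+N_a(x,y)=a^2+x^2-ey,&\qquad C_1(T)&=b^2+N_b(-g,e),\\
C_1(T')&=b^2+N_b(y,z)=b^2+z^2-e'y,&C_3(T')&=a^2+N_a(-g',e').
\end{aligned}
\end{equation}

For $c\ge2$, call a real pair $(u,v)$ \emph{$c$-increasing} if $N_c(u,v)>0$ and $u<v$.
These pairs form a convex cone, which is preserved by the isometry $(u,v)\mapsto(v,cv-u)$.
On this cone $\sqrt{N_c}$ is superadditive.
This is the reverse triangle inequality if $c>2$, and $\sqrt{N_2}=v-u$.

\begin{lemma}\label{lem:cone}
Let $T$ be good, with $C_0(T)=C$ and $b\ge2$.
If $(y,z)$ and $(-g,e)$ are $b$-increasing, then $\Delta\ge0$.
\end{lemma}

\begin{proof}
Put $A_0=N_b(a,t)$, $A_1=N_b(-g,e)$, and $A_2=N_b(y,z)$.
Since $x\cdot(a,t)=(y,z)+(e,be+g)$, we have $A_0>0$ and $x\sqrt{A_0}\ge\sqrt{A_1}+\sqrt{A_2}$.
By \eqref{eq:Cs}, $A_1,A_2\ge A_0$.
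It follows that $x\ge2$ and $(x^2-2)A_0\ge A_1+A_2$.
Expanding \eqref{eq:Delta} gives
\[ 2\Delta=(bx-4)(P+bx)-2(b-x)^2+(x^2-2)A_0-A_1-A_2. \]
For $b,x\ge2$ we have $bx-4\ge2|b-x|$ and $P+bx\ge|b-x|$.
So $\Delta\ge0$.
\end{proof}

\begin{lemma}\label{lem:markov}
Let $u,v,w$ be positive integers with $u^2+v^2+w^2-uvw\ge5$.
\begin{enumerate}
\item If $2\le u,v\le w$, then $uv-w\le\max(u,v)$.
\item If $2u\le vw$ and $2v\le uw$, then $N_w(u,v)\le0$ and $uv<2w$.
\item If $u,v\ge3$ and $2w>uv$, then $w>7uv/9$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $u\le v$, and let $F(s)=u^2+v^2+s^2-uvs$.

(1) Otherwise both $w$ and $uv-w$ are at least $v$.
Then $F(w)\le F(v)\le u^2(3-u)\le4$.

(2) Since $1\le v/u\le w/2$, we have $-N_w(u,v)\ge uv(w^2-4)/(2w)\ge0$.
Also $-N_w(u,v)\le w^2-5$.

(3) The number $w$ exceeds the larger root of $F(s)=4$.
This root is $\frac12\bigl(uv+\sqrt{(u^2-4)(v^2-4)}\bigr)\ge7uv/9$.
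\end{proof}

We now minimize the dimension.
This is similar in spirit to the reduction of dimension vectors by exceptional sequences in \cite{DW}.

\begin{lemma}\label{lem:terminal}
Suppose that $\Delta<0$.
Then there is a good quiver $T$ such that
\begin{equation}\label{eq:S}
C_0(T)=C,\qquad \max(a,b)\ge2,\qquad f\le\max(a,b),
\end{equation}
and
\begin{equation}\label{eq:term}
e,e'>0,\qquad 2x\le ay\ \text{ if }a\ge2,\qquad 2z\le by\ \text{ if }b\ge2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of good quivers satisfying \eqref{eq:S}.
It is closed under mirroring.
It is nonempty: take an acyclic subquiver with constant $C$, which has a weight at least 2, and repeat move (d) as in Lemma~\ref{lem:five}.
Choose $T\in\mathcal S$ with $x+y+z$ minimal.
Note that $t\ge\max(a,b)$ if $a,b\ge2$.

\emph{Step 1: if $f\ge0$ and $a\ge2$, then $2x\le ay$.}
If $f\ge2$ and $a\ge b$, then $2x\le fx\le by\le ay$.
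In the other cases $af-b\le\max(a,f)$.
This is clear if $f\le1$, and follows from Lemma~\ref{lem:markov}(1) if $f\ge2$ and $b>a$.
So move (c) gives a quiver in $\mathcal S$; its value of $g'$ is positive, being the value of $y$ for $T'$.
Minimality gives $ay-x\ge x$.

\emph{Step 2: $e'>0$.}
Suppose that $e'\le0$.
Then $e>0$ by Lemma~\ref{lem:splice}(1), and so $a\ge1$.
If $a=1$, then $g'=-e-fz\ge0$ forces $f<0$, and $t>b\ge2$.
So in every case move (b) gives a quiver in $\mathcal S$, and minimality gives $e\ge y$.

First let $f\ge0$, so that $a\ge2$.
By Step 1 and Lemma~\ref{lem:markov}(2), we have $C\le C_3(T)\le a^2$ and $xy<2a$.
Since $t>0$, we have $b\ge1$.
Then $C\le a^2$ forces $f\ge1$.
If $b\ge2$, then $z\le y/2$, and so $xz<a\le t$.
Then $r<0$, and $m<0$ by \eqref{eq:P}.
This contradicts Lemma~\ref{lem:splice}(3).
If $b=1$, then $xf<y\le e<xt$ and $y+e=xf+xt$.
Hence $ey>x^2ft$, and
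\[ C_3(T)<a^2+x^2(1-ft)\le a^2+1-ft=C, \]
which is impossible.

Now let $f=-d<0$.
Two moves (d) give a good quiver $R$ of dimension $(z,g',ag'+e')$, whose values of $(a,b,f)$ are $(d,a,-b)$.
We show that $R$ is a smaller member of $\mathcal S$.

If $a\ge2$, then $R\in\mathcal S$ and $C>a^2$.
By \eqref{eq:Cs}, both $N_a(x,y)=x^2-ey$ and $N_a(-g',e')$ are positive.
So $x>y$, and $(y,x)$ is $a$-increasing.
By Lemma~\ref{lem:cone} for $T^*$, the pair $(-g',e')$ is not $a$-increasing, and therefore $(e',-g')$ is.
It follows that $ag'+e'<g'<-e'\le y<x$, as required.

If $a=1$, then $dz=e+g'>e\ge y\ge2z$.
So $d\ge3$ and $R\in\mathcal S$.
Since $d^2<C\le C_3(R)=d^2+z^2-eg'$, we get $g'<z$.
The dimension of $R$ thus has sum less than $3z\le y+z$, as required.

\emph{Step 3.}
By mirroring, we now have $e,e'>0$.
Suppose that $f<0$ and $a\ge2$.
Then $N_a(x,y)>0$, and $(-g',e')$ is $a$-increasing.
Lemma~\ref{lem:cone} for $T^*$ gives $x<y$, and so $2x\le ay$.
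Together with Step 1 and mirroring, this proves \eqref{eq:term}.
\end{proof}

\begin{proposition}\label{prop:estimate}
If a good quiver satisfies \eqref{eq:S} and \eqref{eq:term}, then $\Delta\ge0$.
\end{proposition}

The proof combines Lemmas~\ref{lem:splice} and \ref{lem:line} with elementary estimates, and is given in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition (1) excludes a reddening sequence by Proposition~\ref{prop:known}(3) and Theorem~\ref{thm:rank3}.
Condition (2) excludes one by Proposition~\ref{prop:obs}.

Conversely, suppose that $Q$ has no reddening sequence and that (1) fails.
This is hypothesis \eqref{H}.
By Lemma~\ref{lem:both}, no quiver in $[Q]$ has a source or a sink.
By Lemma~\ref{lem:terminal} and Proposition~\ref{prop:estimate}, we cannot have $\Delta<0$.
So (2) holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lorentz}]
Let $T$ be strongly connected with $P^2<4M-16$.
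By \eqref{eq:det}, the symmetric matrix $\chi(-1)=U+U^{\mathsf T}$ has negative determinant, and its principal $3\times3$ blocks have determinants $2(4-C_i)$.

Some rank 3 subquiver is acyclic: when $e,f\ge0$, omit the vertex 1.
Its block has at least two positive eigenvalues.
Indeed, it has a positive definite $2\times2$ block if some weight is at most 1, and otherwise it has negative determinant and positive trace.
So $\chi(-1)$ has signature $(3,1)$.
By interlacing, every principal $3\times3$ block has at least two positive eigenvalues.

The block of a non-mutation-acyclic subquiver has nonnegative determinant, so it would be positive semidefinite.
All its weights would then equal 2, and it would have rank 1.
This is impossible, so all rank 3 subquivers of $T$ are mutation-acyclic.

If every quiver in $[T]$ is strongly connected, this argument applies to all of them.
Since $M>4$, Theorem~\ref{thm:main} then gives a reddening sequence.
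Otherwise, after mutating through strongly connected quivers, we may assume that $\mu_kT$ has a source or sink $s$.
Then $s\ne k$, and deleting $s$ from $\mu_kT$ leaves a mutation of a rank 3 subquiver of $T$.
Proposition~\ref{prop:known}(5) completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}

The question raised in \cite{AHJL1} was whether the Markov constant has a counterpart in rank 4.
For mutation-acyclicity the answer is negative \cite{AHJL2}.
For reddening sequences, Theorem~\ref{thm:main} shows that everything left open by the subquiver test and by sources and sinks is settled by the sign of $M+2|P|$.

Two questions remain.
The first concerns effectivity.
The conditions on subquivers and on sources refer to the whole mutation class, and we have not bounded the search needed to check them.
So the theorem is a classification, and we do not claim an algorithm.
The second concerns higher rank.
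In ranks 3 and 4, every obstruction comes from a subquiver whose graded Euler matrix has, at some $\lambda>0$, a kernel vector that stays positive under mutation.
It is natural to ask whether the same holds for the totally proper quivers of \cite{FN} in every rank.

\appendix
\section{Proof of Proposition~\ref{prop:estimate}}

The hypotheses are symmetric under mirroring, and $a,b\ge1$ because $e,e'>0$.
By Lemma~\ref{lem:splice}(3),
\begin{equation}\label{eq:mm}
m>0\quad\text{or}\quad m'>0.
\end{equation}
Each formula for $\Delta$ below is a polynomial identity, obtained by substituting \eqref{eq:defs} and \eqref{eq:P} into \eqref{eq:Delta}.
Since $\Delta$ is an integer, it is enough to show that $\Delta>-1$.
Up to mirroring, there are three cases.

\subsection{The Case $a=1$}
Here $b\ge2$.
Since $g'=-e-fz\ge0$, we have $f=-d<0$, and so $g'>0$.
We also have $e+g'=dz$ and $y+e'=bz$.
Therefore $eg'\ge dz-1$ and $ye'\ge bz-1$.
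Now
\[ 1+b^2+d^2+bd=C\le C_2(T')=d^2+z^2-eg'\le d^2+z^2-dz+1. \]
This says that $(z-b-d)(z+b)\ge0$, so $z\ge b+d$.
Hence
\[ \Delta=(z-2)P+ee'+ye'+eg'-C\ge(b+d)^2-1-C=bd-2\ge0. \]

\subsection{The Case $a=2$ and $b\ge2$}
Put $d=b-f$ and $p=y-x$.
Both are nonnegative, by \eqref{eq:S} and \eqref{eq:term}.
Since $C=4+d^2$ and $C_3(T)=4+p^2$, we have $p\ge d\ge1$.
Moreover,
\begin{gather*}
x=p+e,\qquad y=2p+e,\qquad bz=2p+e+e',\qquad t=b+d,\\
P=yd+bp-2z,\qquad m=ez-b-2d,
\end{gather*}
and
\begin{equation}\label{eq:two}
2\Delta=(z-4)P+d(ez-2d)+p(e+e')-8.
\end{equation}
If $m'>0$, then $e'x\ge b^2+bd-1$, and $C_1(T')\ge C$ gives
\begin{equation}\label{eq:dagger}
pe'+bd+d^2+3\le z^2.
\end{equation}
Lemma~\ref{lem:line}, applied to $T^*$, shows that $z\ge3$.

\emph{Suppose that $z\ge4$.}
Then $2p+(e+e')\ge8$ and $e+e'\ge2$, so $p(e+e')\ge6$.
If $ez>2d$, then \eqref{eq:two} gives $2\Delta\ge-1$.
So assume that $ez\le2d$.
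Then $m<0$, so $m'>0$ by \eqref{eq:mm}, and \eqref{eq:dagger} gives $d<z$.
It follows that $e=1$ and $d\ge z/2\ge2$.

If $z\ge5$, then $P\ge(2d+1)d+2d-4d=2d^2-d$, and so $2\Delta\ge d(z-1)-2>0$.
If $z=4$, then \eqref{eq:dagger} forces $d=2$.
We have $p\ge2$ and $e'(p+1)=e'x\ge7$, which imply $p(1+e')\ge8$.
So $2\Delta=p(1+e')-8\ge0$.

\emph{Suppose that $z=3$.}
Then
\[ \Delta=P+5-d^2-p^2-3dp=d(e-p-d)+p(b-p)-1. \]
If $p=1$, then $d=1$ and $\Delta=P\ge0$.
If $e\ge p+d$, then $b>p$ and again $\Delta\ge0$.
We show that the remaining case, $p\ge2$ and $e<p+d$, cannot occur.

If $m'>0$, then \eqref{eq:dagger} forces $d=e'=1$.
This gives $b^2+b-1\le x=3b-1-p\le3b-3$, which is false.
So $m'\le0$ and $m>0$.
By Lemma~\ref{lem:splice}(2) for $T^*$, we have $x^2+9+t^2-3xt\ge5$, that is,
\begin{equation}\label{eq:three}
(2x-t)(2t-x)+xt\le8.
\end{equation}
From $e<p+d$ we get $3x<2y+d<6b+d$, and so $x<2t$.
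From $g'=p-e'+3d\ge0$ we get $3b\le3p+e+3d$, and $m>0$ gives $2d<3e$.
Therefore $3t\le6p+e+3d<6x$.
Both factors in \eqref{eq:three} are thus positive, while $xt\ge9$.
This is a contradiction.

\subsection{The Case $a,b\ge3$}
By \eqref{eq:mm} and mirroring, we may assume that $m>0$.
Then $xz>t$, by \eqref{eq:P}.
Also
\[ t\ge ab-\max(a,b)\ge\tfrac23ab\ge2\max(a,b). \]

We first show that
\begin{equation}\label{eq:peak}
2y>ax\qquad\text{and}\qquad 2y>bz.
\end{equation}
Suppose that $2y\le ax$.
Then $xy<2a$, by \eqref{eq:term} and Lemma~\ref{lem:markov}(2).
If $2y>bz$, this gives $xz<4a/b<t$, which is false.
If $2y\le bz$, the same lemma gives $yz<2b$ and $C\le\min(a^2,b^2)$.
Then $f\ge2$, because $f\le1$ implies $C>a^2+b^2-ab\ge\min(a^2,b^2)$.
Since $g,g'\ge0$, we obtain
\[ 9xz\le(2x+z)(x+2z)\le aby^2. \]
Together with $xzy^2<4ab$, this gives $xz<\frac23ab\le t$, which is again false.
So $2y>ax$.
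Only the symmetric inequality $xz>t$ was used, so mirroring gives the other half of \eqref{eq:peak}.

\emph{Suppose that $|z-a|\le1$.}
Since $C_3(T)>0$, we have
\[ ez<\frac{zx^2}{y}+\frac{za^2}{y}. \]
By \eqref{eq:peak}, the second term is less than $2a^2/b\le2a^2/3$.
The first term is less than $3b$.
For $x\le2$ this follows from \eqref{eq:peak}.
For $x\ge3$, Lemma~\ref{lem:markov}(3) gives $x<9y/(7a)$.
As $y<bz$ and $z\le4a/3$, we get
\[ \frac{zx^2}{y}<\frac{81}{49}\cdot\frac{bz^2}{a^2}\le\frac{144}{49}\,b<3b. \]
Hence $ez<3b+\frac23a^2\le\frac23a^2b-b\le at-b$.
This contradicts $m>0$.

\emph{Suppose that $|z-a|\ge2$.}
We use the identity
\[ az\Delta=\bigl((a-z)^2-2\bigr)P+ef-bx-2az+e'r+g'm. \]
The last two terms are nonnegative, and the first is at least $2P$.
By \eqref{eq:P},
\[ az(\Delta+1)\ge2yt+ef-3(bx+az). \]
Put $\mu=\max(a,b)$.
By \eqref{eq:peak} we have $0<e<y$.
So $2yt+ef\ge2y(ab-\mu)\ge4y\mu$, for either sign of $f$.
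By \eqref{eq:peak} again,
\[ 3(bx+az)<6y\Bigl(\frac ba+\frac ab\Bigr)\le2y(\mu+3)\le4y\mu. \]
Therefore $\Delta+1>0$, which completes the proof. \qed

\end{document}
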